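# When the Graph Alone Guarantees a Monotone Ordering in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a probabilistic network is monotone in distribution depends on how the values of its variables are ordered, and for some networks no ordering works. We ask for which graphs a suitable ordering exists *whatever the probabilities are*. We give a complete answer for arbitrary acyclic graphs and finite value sets, assuming that the orderings of the class variable and of all evidence variables may be chosen. If at least two evidence variables are relevant, an ordering always exists exactly when any two of them and the class variable are pairwise separated by one unobserved binary variable. Equivalently, two kinds of three-legged tree are absent. If just one evidence variable is relevant, its binary choke points must jointly separate it from the class variable. Both conditions can be tested in polynomial time. Under these conditions, verifying monotonicity for given orderings and explicit positive tables is PP-complete, whereas the general problem is co-NP$^{\mathrm{PP}}$-complete.

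## 1 Introduction

Users of a probabilistic network [1] often expect that more severe findings make more severe diagnoses more likely. Van der Gaag, Bodlaender and Feelders [2] formalized this as *monotonicity*, and showed that verifying it is co-NP$^{\mathrm{PP}}$-complete. Since many variables have no natural order, Kwisthout [3] introduced the GLOBAL E-MONOTONICITY problem: can the values be ordered so that a given network becomes monotone? A variant for individual arcs was studied in [4].

In these problems the probabilities are part of the input. However, the graph of a network is usually settled first, and the probabilities are estimated and revised afterwards. With fixed orderings, the graph says little about monotonicity. With free orderings it can say a great deal. For example, a naive Bayes network with a binary class variable can always be made monotone by sorting the values of each feature by likelihood ratio. In this paper we determine all graphs with this property.

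We know of no earlier treatment of this question. Qualitative probabilistic networks [5] derive monotonicity from sign assumptions on the tables, and Cox and Wermuth [6] give a condition under which a monotone dependence survives marginalization. We assume no signs, and our conditions are necessary as well as sufficient. One step in our proof is the familiar multiplication of signs along a chain [5].

The case of one evidence variable turns on the rank of a covariance matrix. For linear models, such ranks are described by the tetrad representation theorem [7] and by trek separation [8]. Related constraints for discrete variables are studied in [9, 10]. From this literature we borrow treks, choke points and Wright's path rule [11], and we prove the rank statement that we need.

Section 2 contains preliminaries, and Section 3 states the characterization. Sections 4 and 5 prove it for several relevant evidence variables and for one, respectively. Section 6 draws consequences, and Section 7 concludes.

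## 2 Preliminaries

Our running example is the graph of the *Brain tumor* network of [3], with arcs

$$MC\to B,\quad MC\to ISC,\quad PD\to ISC,\quad B\to H,\quad B\to M,\quad B\to CT,\quad ISC\to CT.$$

Metastatic cancer ($MC$), brain tumor ($B$), increased serum calcium ($ISC$) and Paget's disease ($PD$) are binary. Headache ($H$), memory ($M$) and the scan result ($CT$) have three values each.

### 2.1 Orderable networks

A *query* $(G,C,E)$ consists of a directed acyclic graph $G$, a class variable $C$, and a set $E$ of evidence variables with $C\notin E$. Each vertex $V$ comes with a finite set $\Omega(V)$ of at least two values. Variables outside $E$, including $C$, are *unobserved*. A *network on $G$* adds a conditional probability table for each vertex. It is *positive* if all entries are positive.

Following [3], an *interpretation* is a total ordering of each value set. It induces the product order $\preceq$ on the configurations of $E$. We write $F(c\mid e)=\Pr(C\le c\mid e)$.

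**Definition 1 (orderability).** $C$ is *isotone in $E$* if $e\preceq e'$ implies $F(c\mid e)\ge F(c\mid e')$ for all $c$. A network is *orderable* if some interpretation makes $C$ isotone in $E$. A query is *always orderable* if every positive network on $G$ is orderable.

The interpretation may depend on the tables. Reversing the order of $C$ turns isotone into antitone, so the orderable networks are the 'yes'-instances of GLOBAL E-MONOTONICITY.

We will twice use the following observation. Suppose that

$$\Pr(c\mid e)=\pi(c)+\lambda(e)\,d(c),\qquad \textstyle\sum_c d(c)=0,\tag{1}$$

where $\lambda$ is nondecreasing in $e$. If $\Omega(C)$ is ordered by increasing $d$, then all partial sums of $d$ are nonpositive, so $C$ is isotone.

**Lemma 2.** *Take a network on $G$, possibly with zeros, and a product of subsets of the value sets of $E$ in which every configuration has positive probability. If no interpretation makes $C$ isotone on this product, then no sufficiently close positive network is orderable.*

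*Proof.* Each of the finitely many interpretations is refuted by a strict inequality between quantities that are continuous at the given network. □

Thus a counterexample may ignore arcs, leave values unused, and make variables constant. Moreover, a query that is not always orderable fails on a nonempty open set of tables.

### 2.2 Graph notions

Every vertex counts as its own ancestor and descendant, and $\mathrm{An}(\cdot)$ denotes the set of ancestors. Paths and trees ignore the directions of arcs unless they are called directed. A *collider* of a subgraph is a vertex with at least two parents in that subgraph. A *trek* is a path without colliders, so its arcs point away from a single *source*.

The *family* of a vertex consists of the vertex and its parents. The *moral graph* joins any two vertices that share a family. A set *separates* two vertices if it meets every path between them in the moral graph, the ends included. Separation implies conditional independence [12].

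### 2.3 The relevant part of a query

Delete all vertices outside $\mathrm{An}(E\cup\{C\})$. In the moral graph of the remainder, with $E$ removed, let $K$ be the component of $C$. Let $K^+$ be the set of remaining vertices whose family meets $K$. It consists of $K$ and the evidence variables with a parent in $K$.

The *reduced graph* $D$ consists of $K^+$, all arcs into $K^+$, and the tails of these arcs. Its vertex set is $K\cup R$ for some $R\subseteq E$. We call the members of $R$ *relevant*, and the members of $R\cup\{C\}$ *terminals*.

The tables of deleted vertices sum out. The other tables outside $K^+$ share no unobserved variable with those of $K^+$, so they cancel from $\Pr(C\mid e)$. Hence $(G,C,E)$ is always orderable if and only if $(D,C,R)$ is. From now on, graph notions refer to $D$. By construction:

- **(D1)** Every nonterminal has a child.
- **(D2)** The arcs with tail in $K$ form a connected graph on $K^+$. Every other vertex is an evidence variable with a child in $K^+$.

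## 3 Structural orderability

We study the following problem, whose input contains no probabilities.

> STRUCTURAL E-MONOTONICITY
> **Instance:** A query $(G,C,E)$, with the number of values of each variable.
> **Question:** Is the query always orderable?

**Definition 3 (choke point).** A *choke point* of $C$ and $X$ is a vertex that lies on every directed path from $\mathrm{An}(C)$ to $X$, or on every directed path from $\mathrm{An}(X)$ to $C$. In particular, $C$ and $X$ are choke points.

**Definition 4 (fork).** Consider a tree in $D$ formed by three paths, its *legs*, that lead from a *center* $Z$ to $C$ and to distinct $X,Y\in R$. The legs share only $Z$, and one of them may have length zero. Suppose that the tree contains no other evidence variable, and that no vertex other than $Z$ is a collider. The tree is

- a *converging fork* if two legs have an arc into $Z$ and the third is a directed path from $Z$, possibly of length zero;
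- a *wide fork* if $Z$ is not a collider, is unobserved, and has at least three values.

A *fork* is a tree of either kind.

**Theorem 5.** *Let $(G,C,E)$ have reduced graph $D$ and relevant evidence $R$.*

1. *If $R=\emptyset$, the query is always orderable.*
2. *If $R=\{X\}$, the query is always orderable if and only if the set of binary choke points of $C$ and $X$ separates $C$ from $X$.*
3. *If $|R|\ge2$, the following are equivalent:*
   - *(a) the query is always orderable;*
   - *(b) $D$ contains no fork;*
   - *(c) for all distinct $X,Y\in R$, some unobserved binary variable, possibly $C$, separates each two of $C,X,Y$.*

*Consequently,* STRUCTURAL E-MONOTONICITY *is in* P.

Part 1 is immediate. The last statement follows because the conditions in 2 and 3(c) take polynomially many reachability tests.

In the running example, let $C=MC$. The query with $E=\{H,M,ISC\}$ is always orderable: $B$ serves for the pair $\{H,M\}$, and $MC$ for the other pairs. For $E=\{CT,M\}$ there is a converging fork $MC\to ISC\to CT\leftarrow B\to M$. Thus an ordering such as the one reported for this query in [3] exists for some tables only. As another example, a naive Bayes graph with at least two features is always orderable if and only if its class variable is binary.

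## 4 Several relevant evidence variables

Throughout this section, $|R|\ge2$.

### 4.1 Forks prevent an ordering

For wide forks we use the distribution of $(Z,X,Y)$ proportional to Table 1. In it, $X$ and $Y$ are independent given $Z$.

| $(X,Y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $Z=1$ | 1 | 4 | 0 | 0 |
| $Z=2$ | 0 | 0 | $p$ | $q$ |
| $Z=3$ | 2 | 2 | 2 | 2 |

Table 1: Weights for a wide fork

**Lemma 6.** *If $D$ contains a fork, the query is not always orderable.*

*Proof.* By Lemma 2, it suffices to give tables on the fork.

In a converging fork, make the source of each entering leg a fair bit, and copy it along that leg. Let the center be the sum of the two bits modulo 2, and copy it along the third leg. Then $X$ and $Y$ are independent fair bits and $C=X\oplus Y$. Changing $X$ has opposite effects for the two values of $Y$, so no interpretation works.

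In a wide fork, use Table 1. Apart from $Z$, let the vertices on the legs of $X$ and $Y$ equal $X$ and $Y$, and let those on the leg of $C$ equal the indicator of $Z=3$. This distribution is Markov on the undirected tree. As there is no collider, it also factorizes along the arcs.

If $Z\neq C$, take $(p,q)=(4,1)$. Then $\Pr(C=1\mid x,y)$ is $2/3$ for $x=y$ and $1/3$ otherwise, and again no interpretation works.

If $Z=C$, take $(p,q)=(2,3)$. If $C$ is isotone, the posterior of the lowest of the three values is nonincreasing, and that of the highest is nondecreasing. Changing $X$ from 0 to 1 moves the posterior of value 3 from $2/3$ to $1/2$ when $Y=0$, but from $1/3$ to $2/5$ when $Y=1$. So the extreme values must be 1 and 2. However, changing $Y$ from 0 to 1 strictly raises the posterior of 1 when $X=0$, and that of 2 when $X=1$. This is a contradiction. □

### 4.2 Graphs without converging forks

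Call a tree $P$ in $D$ *admissible* if it contains $C$, each of its evidence variables is a leaf or has no child in $P$, and each of its colliders has a directed path in $P$ to a terminal.

**Lemma 7.** *If some path between two terminals in an admissible tree has a collider, then $D$ contains a converging fork.*

*Proof.* Repeatedly delete nonterminal leaves. The tree remains admissible and keeps a collider. Now every nonterminal has a child, and every evidence variable is a leaf or a collider.

Any arc at a vertex $W$ extends, away from $W$, to a trek that ends at the first terminal it meets. To see this, at each nonterminal move to a child other than the previous vertex if there is one, and to a parent otherwise. If the first arc leaves $W$, this trek is a directed path.

Let $W$ be a collider nearest to $C$. The path from $C$ to $W$ is a trek with no evidence in its interior. Take it as one leg.

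If this leg has an arc into $W$, extend another arc into $W$ to a second leg. The third leg has length zero if $W\in R$, and otherwise extends an arc out of $W$.

If not, the first leg is a directed path from $W$ to $C$, and $W\notin R$. Extend two arcs into $W$ to obtain the other legs. □

A *backbone* is a tree without colliders that contains all terminals, in which every leaf is a terminal and every evidence variable is a leaf.

**Lemma 8.** *If $D$ contains no converging fork, it has a backbone.*

*Proof.* By (D1), choose one arc out of each nonterminal. These arcs form a forest, since every cycle in an acyclic directed graph has a vertex with two outgoing arcs. Extend the forest to a spanning tree of the connected graph in (D2), and attach each remaining evidence variable by one arc. The result is admissible.

Repeatedly delete nonterminal leaves. A surviving collider would be a collider of a path between two terminals, contrary to Lemma 7. So there is none, and all evidence variables are leaves. □

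Fix a backbone $S$. It is directed away from a root, and we write $S_v$ for the subtree rooted at $v$. Every vertex has a directed path in $S$ to a terminal, and both sides of every arc contain a terminal.

A *junction* is a vertex of degree at least three in $S$, or $C$ if it has degree at least two. The *branches* at a junction $Z$ are the components of $S-Z$. The definition gives:

- **(J)** Outside any two branches there is a terminal. Outside any one branch there is a terminal of $S_Z$.

The next lemma shows that the rest of $D$ cannot bypass a junction.

**Lemma 9.** *If $D$ contains no converging fork, then each junction $Z$ separates any two vertices of $S$ that lie in different branches at $Z$.*

*Proof.* A *link* from $s$ to $t$ is a trek between distinct vertices of $S$ that has no interior vertex in $S$, uses no arc of $S$, and ends with an arc into $t$. The words 'above' and 'below' refer to proper ancestry in $S$.

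*Step 1. No link joins different branches. If $Z$ is not the root, no link leads to $t=Z$ from below $Z$.*

Suppose there is such a link. We may assume that one of the following holds:

- (i) $t$ is not the root, and $s$ is not above $t$;
- (ii) $s$ is above $t$, and either the link's first arc leaves $s$ or $s$ is the root.

Indeed, (i) holds if $t=Z$ or if the ends are incomparable. A directed link with comparable ends satisfies (ii) by acyclicity. If the link has arcs into both of two comparable ends, name the upper end $s$ if it is the root, and $t$ otherwise.

In each case we add the link to $S$ and delete one arc. This gives a tree whose only collider is $t$, and whose evidence variables are leaves or have no child. We check that $t$ keeps a directed path to a terminal, and that there is a terminal behind each of its two parents. This contradicts Lemma 7.

In case (i), delete the arc of $S$ into $s$. Behind the link lies $S_s$, which contains a terminal. If $t$ is above $s$, then $t$ still reaches a terminal through $Z$ by (J), and $S-S_t$ contains a terminal. Otherwise $S_t$ is intact, and $S_s$ and $S_t$ lie within two branches. Then (J) gives a terminal behind the old parent of $t$.

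In case (ii), $Z$ lies strictly between $s$ and $t$. If $s\in R$, delete the only arc of $S$ at $s$. Otherwise delete the arc into $Z$. Behind the link lies $s$ or $S-S_Z$, respectively, and hence a terminal. The subtree $S_t$ is intact, and $S_Z-S_t$ contains a terminal by (J).

*Step 2. Regions.*

Let $O$ consist of $Z$ and those vertices outside $S$ whose directed paths to $S$ all first meet it at $Z$. All children of vertices in $O\setminus\{Z\}$ lie in $O$.

For each vertex outside $S$ choose one child, which we can take outside $O$ if the vertex is outside $O$. The *region* of a branch consists of that branch and all vertices whose chosen arcs lead into it. The regions and $O$ partition the vertices of $D$.

An arc between two regions, together with the chosen paths from its ends, would be a link between different branches. By Step 1 there is no such arc.

*Step 3. At most one region has arcs into $O$.*

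Such an arc, unless it is the arc of $S$ into $Z$, extends along chosen paths to a link into $Z$. If $Z$ is not the root, Step 1 therefore allows only the region containing the parent of $Z$.

Suppose that $Z$ is the root and that two regions give links, from $s$ and from $s'$. These links are disjoint until they merge at some $W\in O$, and they coincide afterwards. Add both to $S$, and delete the arcs of $S$ into $s$ and $s'$. The only collider of the resulting tree is $W$, with $S_s$ and $S_{s'}$ behind its parents. By (J), $W$ has a directed path through $Z$ to a terminal. This contradicts Lemma 7.

Finally, add $O\setminus\{Z\}$ to the region with arcs into $O$, or to any region if there is none. Every family now lies within one region together with $Z$. So $Z$ separates the regions. □

### 4.3 Constructing the ordering

Let $Z_1$ be the junction nearest to $C$. It exists because $|R|\ge2$, and it lies on every path in $S$ from $C$ to $R$.

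**Lemma 10.** *Suppose that all junctions of $S$ are binary and separate their branches. Fix a positive network on $D$, a variable $X\in R$, and values $x,x'$ of $X$. Then*

$$\Pr(Z_1=1\mid x,u)-\Pr(Z_1=1\mid x',u)$$

*has the same sign for all assignments $u$ to all subsets of $R\setminus\{X\}$.*

*Proof.* Let $Z_1,\dots,Z_k$ be the junctions on the path in $S$ from $C$ to $X$, and put $Z_{k+1}=X$. By the separation assumption, only consecutive ones can be adjacent in the moral graph. Likewise, after deleting them, each component has all its neighbors in one pair $\{Z_i,Z_{i+1}\}$.

The path from $C$ to any other $Y\in R$ turns off at some $Z_i$ with $i\le k$. The branch of $Y$ at $Z_i$ contains no $Z_j$, so $Z_i$ is the only neighbor of the component of $Y$. Summing out within each component gives

$$\Pr(z_1,\dots,z_{k+1},u)=\prod_{i=1}^k\psi_i(z_i,u)\,\phi_i(z_i,z_{i+1}),$$

where the factors are positive and the $\phi_i$ do not depend on $u$.

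Restrict $X$ to $\{x,x'\}$. The $2\times2$ matrix $\Pr(Z_1,X,u)$ is then a product $\Psi_1\Phi_1\cdots\Psi_k\Phi_k$ of $2\times2$ matrices. Only the positive diagonal matrices $\Psi_i$ depend on $u$. Hence the sign of the determinant does not depend on $u$, which is the claim. □

*Proof of Theorem 5, part 3.* Lemma 6 shows that (a) implies (b).

Assume (b). By Lemmas 8 and 9 there is a backbone whose junctions separate their branches. Each junction is binary, since otherwise it would be the center of a wide fork in $S$. The junction where the paths from $C$ to $X$ and to $Y$ diverge satisfies (c).

To obtain (a) as well, order each $X\in R$ by increasing $\Pr(Z_1=1\mid x)$. By Lemma 10, $\lambda(e)=\Pr(Z_1=1\mid e)$ is nondecreasing. Since $Z_1$ separates $C$ from $R$, equation (1) holds with

$$\pi(c)=\Pr(c\mid Z_1=0),\qquad d(c)=\Pr(c\mid Z_1=1)-\Pr(c\mid Z_1=0).$$

So the network is orderable.

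Finally, assume (c) and suppose there is a fork. A vertex that separates each two of its ends must be its center. The center of a wide fork is not binary. The center of a converging fork is bypassed by the moral edge between its parents. So (c) implies (b). □

## 5 One relevant evidence variable

Now let $R=\{X\}$. One might expect that a single binary separator is again needed. Consider, however, the graph

$$C\to V_1\to V_2\to V_3\to X,\qquad V_1\leftarrow H_1\to V_3,\qquad V_2\leftarrow H_2\to X,$$

in which only $V_1,V_2,V_3$ are binary. Its moral graph has the internally disjoint paths $C,V_1,H_2,X$ and $C,H_1,V_3,X$. Yet the three binary choke points together separate $C$ from $X$, and we will see that this suffices.

By (D1) and (D2), $D$ is connected and consists of ancestors of $C$ and $X$. Hence these two have a common ancestor. For real functions $f$ and $g$, attach a new child $a=f(C)$ to $C$ and a new child $b=g(X)$ to $X$. We study the bilinear form

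$$\Gamma(f,g)=\mathrm{Cov}(a,b).$$

Let $\mathcal Z$ be the set of binary choke points. It contains neither $a$ nor $b$.

A *good coloring* colors $a$ red, $b$ blue, and all other vertices red or blue, so that each vertex outside $\mathcal Z$ has the same color as all its children. Such a coloring exists if and only if $\mathcal Z$ separates $C$ from $X$. Indeed, in a good coloring, moral neighbors outside $\mathcal Z$ have equal colors. Conversely, remove $\mathcal Z$ from the moral graph, and color the component of $a$ red and the rest blue. Then give each member of $\mathcal Z$ the common color of its parents outside $\mathcal Z$, or any color if it has none.

### 5.1 From a coloring to low rank

**Lemma 11.** *If there is a good coloring, then $\Gamma$ has rank at most one for every network on $D$.*

*Proof.* Write each variable as a function of its parents and its own independent noise, and code binary values as 0 and 1.

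The members of $\mathcal Z$ that lie on all directed paths from $\mathrm{An}(a)$ to $b$ occur on these paths in a fixed order $Z_q,\dots,Z_1$. Put $Z_0=b$. For $i<q$, let $N_i$ be the set of vertices with a directed path to $Z_i$ that avoids $Z_{i+1}$.

The set $N_i$ misses $\mathrm{An}(a)$, since otherwise $Z_{i+1}$ could be bypassed. Consequently it contains no $Z_j$ with $j>i$, and so no member of $\mathcal Z$ other than $Z_i$. Thus all of $N_i$ has the color of $Z_i$.

Since $Z_{i+1}$ is binary, $Z_i=c_i+d_iZ_{i+1}$, where $c_i$ and $d_i$ depend only on the noise in $N_i$. Substitution gives

$$b=c+dZ_q,\qquad d=d_0\cdots d_{q-1},$$

where $c$ and $d$ depend only on the noise in $\mathrm{An}(b)\setminus\mathrm{An}(a)$. Symmetrically, we obtain a chain $Y_p,\dots,Y_0=a$ and an expression $a=c'+d'Y_p$.

We claim that $Q=\mathrm{An}(Y_p)\cup\mathrm{An}(Z_q)$ has a single color. Only $Y_p$ and $Z_q$ can belong to $Q\cap\mathcal Z$, so each vertex of $Q$ has the color of one of these two. Suppose that they are distinct and, by symmetry, that $Z_q\notin\mathrm{An}(Y_p)$. The vertex $Y_p$ is none of the $Z_i$, because $Z_i\notin\mathrm{An}(a)$ for $i<q$. So some $t\in\mathrm{An}(a)$ has a directed path to $b$ that avoids $Y_p$. This path passes $Z_q$. A directed path from $t$ to $a$ must pass $Y_p$, and it reaches $Y_p$ without meeting $Z_q$. Hence both have the color of $t$.

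By symmetry, assume that $Q$ is red. Then $q\ge1$, as $b$ is blue. Group the factors of $d$ and $d'$ by color. Independence of the noises gives

$$\Gamma(f,g)=\mathrm{Cov}(d'Y_p,\;dZ_q)=\mathbb E[d'_{\rm blue}]\;\mathbb E[d_{\rm blue}]\;\mathrm{Cov}(d'_{\rm red}Y_p,\;d_{\rm red}Z_q).$$

Here $g$ occurs only in the second factor, and $f$ only in the third. □

### 5.2 From low rank to a coloring

For the converse we construct a family of networks in which $\Gamma$ is a sum over treks. Let $U=\mathrm{An}(a)\cap\mathrm{An}(b)$, let $T$ be the set of descendants of $U$, and let $N$ be the set of remaining vertices. Both $U$ and $N$ are closed under taking parents. The tables on $N$ are arbitrary.

For $V\in T\setminus\{a,b\}$, choose functions $\chi_{V,i}$, $1\le i<|\Omega(V)|$, that together with the constant 1 are orthonormal under the uniform distribution. Call the pairs $(V,i)$ the *labels* of $V$. Give $a$ and $b$ one label each. For $V\in T$, put

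$$\ell_{V,i}=\sum_{(W,j)}w_{Wj,Vi}(n)\,\chi_{W,j}(W).$$

The sum runs over the labels of the parents of $V$ in $T$. There is a separate weight $w_{Wj,Vi}(n)$ for each configuration $n$ of the parents of $V$ in $N$. Set $a=\ell_{a,1}$ and $b=\ell_{b,1}$. For the other $V\in T$, set

$$\Pr(V=v\mid\text{parents})=\frac{1+\sum_i\chi_{V,i}(v)\,\ell_{V,i}}{|\Omega(V)|}.$$

For small weights these are positive tables.

Condition on the values of $N$. By induction, each $V\in T\setminus\{a,b\}$ is uniform. So $a$ and $b$ have mean zero, and $\mathbb E[\chi_{V,i}\chi_{V,j}]=\delta_{ij}$. In the expectation of a product for two different vertices, the $\chi$ of the topologically later vertex can be replaced by its $\ell$. Iterating this, as in Wright's rule [11], gives

$$\Gamma=\mathbb E_N\Big[\sum_\tau\ \prod_{\text{arcs of }\tau}w\Big].\tag{2}$$

Here $\tau$ runs over the treks between $a$ and $b$, with one label chosen at each vertex. In the next proof, 'trek' means such a labeled trek.

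**Lemma 12.** *If $\Gamma$ has rank at most one for every positive network on $D$, then there is a good coloring.*

*Proof.* Regard (2) as a polynomial in the weights and the free parameters of $N$. It is nonzero. A trek has at most one arc into each vertex $V$, so the degree in the set $\theta_V$ of weights into $V$ is at most one. The rank assumption gives the polynomial identity

$$\Gamma(\theta_a,\theta_b)\,\Gamma(\theta'_a,\theta'_b)=\Gamma(\theta_a,\theta'_b)\,\Gamma(\theta'_a,\theta_b).$$

An irreducible factor of $\Gamma(\theta_a,\theta_b)$ involving both $\theta_a$ and $\theta_b$ could divide neither factor on the right. Hence $\Gamma=\alpha\beta$, where $\theta_a$ occurs only in $\alpha$ and $\theta_b$ only in $\beta$.

If some trek has an arc into $V$, then $\theta_V$ occurs in exactly one of $\alpha$ and $\beta$. Color $V$ red or blue accordingly, and give each arc of a trek the color of its head.

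When the weights are taken independent of $n$, (2) has one distinct monomial per trek. It is still a product of polynomials in disjoint sets of variables. This yields the *exchange property*: the red arcs of any trek and the blue arcs of any trek together form a trek.

We will also *complete* directed paths to treks. Given a directed path from $\mathrm{An}(a)$ to $b$, keep the part from its last vertex in $\mathrm{An}(a)$ onwards, and add a directed path from that vertex to $a$. The same works with $a$ and $b$ interchanged.

*Step 1. Colors change only in $\mathcal Z$.*

Call $V$ a *switch* if its two arcs on some trek differ in color. Combine the red part of this trek with the blue part of any other. By the exchange property, that blue part has exactly one arc at the same label of $V$. Thus every trek passes through this label and changes color there. Since labels can be chosen freely, $V$ has only one label, so it is binary.

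A switch is not a proper ancestor of any $W\in U$. Otherwise, completing a path from $W$ to $b$ would give a trek that avoids the switch.

Suppose that a switch $V$ is not a choke point. Complete a path from $\mathrm{An}(a)$ to $b$ that avoids $V$. The resulting trek enters $V$ and continues $V\to x\to\dots\to a$, where $x$ and $V$ differ in color. Symmetrically, there is a path $V\to y\to\dots\to b$ where $y$ and $V$ differ in color. By the previous paragraph, these two paths share only $V$. They form a trek with no change of color at $V$, a contradiction. So all switches belong to $\mathcal Z$.

It remains to extend the coloring so that every non-switch has the color of its children.

*Step 2. Vertices in $T\setminus U$.*

Let $V$ be such a vertex, say with $V\notin\mathrm{An}(a)$, and let $y$ be a child of $V$. Complete a directed path from $U$ through $V\to y$ to $b$. The resulting trek enters $V$ and then $y$. So both are already colored, and their colors agree unless $V$ is a switch.

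*Step 3. Vertices in $U$.*

If the source of a trek is not a switch, its two outgoing arcs have the same color. This color $\gamma$ is the same for all such treks. Otherwise, an exchange would produce a trek containing two different pairs of arcs with a common tail. If there is no such trek, choose $\gamma$ arbitrarily.

Proper ancestors of vertices in $U$ are not switches, so every vertex of $U$ that is already colored has color $\gamma$. Give this color to all of $U$. If a non-switch $V\in U$ has a child $y\notin U$, completion gives a trek with source $V$ that enters $y$. So $y$ has color $\gamma$ too.

*Step 4. Vertices in $N$.*

For $h\in N$, consider the first vertices in $T$ on the directed paths from $h$. They lie in $T\setminus U$. If they all have one color, we can give that color to $h$, and the coloring is good.

Suppose instead that they include a red $x$ and a blue $y$. Make the last common vertex of the two paths a fair sign $\sigma\in\{-1,1\}$, and copy it along the paths to a parent of $x$ and a parent of $y$. By the exchange property, some trek enters both $x$ and $y$. Set its weights to 1 and all other weights to 0. These substitutions are allowed because $\Gamma=\alpha\beta$ is a polynomial identity.

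We may now replace the weight into $x$, the weight into $y$, or both, by $\sigma$. By (2), $\Gamma=1$ if we replace both or neither, and $\Gamma=0$ if we replace exactly one. But $\alpha$ depends only on the first choice, and $\beta$ only on the second. So the $2\times2$ identity matrix would have rank one, a contradiction. □

### 5.3 Rank and orderability

*Proof of Theorem 5, part 2.* The matrix of $\Gamma$ has entries $\Pr(x)\,(\Pr(c\mid x)-\Pr(c))$. If $\mathcal Z$ separates $C$ from $X$, Lemma 11 puts the posterior in the form (1). Ordering $X$ by $\lambda$ shows that the network is orderable.

Suppose that $\mathcal Z$ does not separate them. Then neither $C$ nor $X$ is binary. Restrict both to three values, which leaves $\mathcal Z$ unchanged and is allowed by Lemma 2. By Lemma 12, $\Gamma$ has rank two for some positive network.

Let $J$ be the $3\times3$ matrix $\Pr(c,x)$ of that network, with marginals $\pi$ and $\rho$. It is nonsingular. Indeed, $Jv=0$ implies $\rho^{\top}v=0$ and $(J-\pi\rho^{\top})v=0$. The second equation makes $v$ constant, and the first then gives $v=0$.

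Let $\Delta$ have columns $(1,0,-1)^\top$, $(-1,1,0)^\top$ and $(0,-1,1)^\top$. One of $C$ and $X$ has no child in $D$. We compose its table with a stochastic matrix $L$, as follows.

- If $X$ has no child, put $J^*_{cx}=(\pi_c+\varepsilon\Delta_{cx})/3$ and $L=J^{-1}J^*$.
- Otherwise, put $J^*_{cx}=\rho_x(1/3+\varepsilon\Delta_{cx})$ and $L=J^*J^{-1}$.

The rows of $L$ sum to one in the first case, and its columns do in the second. All entries are $1/3+O(\varepsilon)$. So for small $\varepsilon>0$ we obtain a positive network on $D$ with joint table $J^*$.

In this network, $\Pr(c\mid x)$ ranks the three values of $X$ strictly, as row $c$ of $\Delta$ does. If $C$ were isotone, its lowest and highest values would give opposite rankings. But the three rows have their middle entries in different columns, so no two rankings are opposite. □

## 6 Consequences for verification

In practice, some findings are often missing. On a reduced graph that is always orderable, this never forces a change of ordering.

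**Corollary 13.** *If $(D,C,R)$ is always orderable, then every positive network on $D$ has one interpretation under which $C$ is isotone in every subset of $R$.*

*Proof.* This is trivial for $|R|\le1$. Otherwise, Lemma 10 and equation (1) apply to every subset, with the orderings constructed in Section 4.3. □

A network is *isotone in mode* if the most probable value of $C$ is nondecreasing in the evidence [2]. We break ties in favor of a fixed value.

**Corollary 14.** *Let $C$ be binary. Every positive network on $G$ has an interpretation that is isotone in mode if and only if $(G,C,E)$ is always orderable.*

*Proof.* For binary $C$, isotonicity in distribution implies isotonicity in mode. Conversely, if the query is not always orderable, Theorem 5 gives $|R|\ge2$ and a fork. If this fork is wide, its center is not $C$. In the networks of Lemma 6, the mode is then unique and equals $X\oplus Y$ or its complement. This persists under small perturbations. □

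Finally, we consider verification when the orderings are given.

> STRONG GLOBAL MONOTONICITY
> **Instance:** A network with explicit rational tables, a class variable $C$, an evidence set $E$, and an interpretation.
> **Question:** Is $C$ isotone in $E$, for the given order of $\Omega(C)$ or for its reverse?

In general one must search exponentially many configurations for a violation. For always orderable queries, one context per variable suffices.

**Theorem 15.** STRONG GLOBAL MONOTONICITY, *restricted to always orderable queries and positive networks, is* PP*-complete.*

*Proof.* For membership, it suffices to know the signs of $F(c\mid x,u)-F(c\mid x',u)$, where $x,x'$ are values of some $X\in E$ and $u$ assigns the other evidence variables. These signs do not depend on $u$. This is clear if $X\notin R$ or $R=\{X\}$, and otherwise it follows from Lemma 10 and (1). So polynomially many signs decide the question.

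After clearing denominators, each is the sign of a difference of two #P functions, and is found by two PP queries. Membership follows because PP is closed under polynomial-time truth-table reductions [13].

For hardness, we reduce from the PP-complete problem MAJSAT: do at least half of the assignments satisfy a formula $\varphi$ with $n\ge1$ variables and $m\ge1$ gates? Build the network of $\varphi$ as in [14], with a uniform root per variable and a vertex per gate. Let each gate err with probability $2^{-n-2}/m$. The probability $p$ that the output $V_\varphi$ equals 1 is within $2^{-n-2}$ of the fraction of satisfying assignments. So $\varphi$ is a 'yes'-instance exactly when $p\ge t$, where $t=1/2-2^{-n-1}$.

Add a uniform root $X$ with values $x_1<x_2<x_3$, and a binary $C$ with parents $X$ and $V_\varphi$. For the three values of $X$, let the probability of $C=1$ be

$$\tfrac18,\qquad \tfrac14+\tfrac t2,\qquad \tfrac14+\tfrac{V_\varphi}2 .$$

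The network is positive, and the query with $E=\{X\}$ is always orderable because $C$ is binary. The instance is monotone exactly when $p\ge t$. □

## 7 Conclusion

We have characterized the queries for which a monotone ordering exists regardless of the probabilities. The answer depends only on the graph and on which variables are binary, and it can be computed in polynomial time before any probability is elicited. A positive answer guarantees that an ordering exists after every revision of the positive tables. It also reduces verification to the complexity of inference. A negative answer means that an open set of tables admits no ordering, and with several relevant variables a fork shows where the problem lies.

For monotonicity in mode we obtained the characterization only for a binary class variable. With more class values it must be different, since a mode that depends on a single evidence variable can always be sorted. We leave that case open.
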